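\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\acc}{\operatorname{acc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Dichotomy for Efficient Concept Recovery\\ in Abductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abductive learning (ABL) trains a perception model from the outcomes of logical rules in place of concept labels.
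Existing theory says when these outcomes identify the concepts, but training can fail even when they do.
We determine exactly which tasks preserve efficient learnability, for inputs that are independent given their concepts.
The answer depends on one algebraic invariant of the task, its \emph{order} \(r\).
If \(r\) is finite, every supervised statistical query learner, including noisy gradient descent on an arbitrary network, can be simulated from outcomes alone.
For a fixed task, this recovers the concepts in polynomial time, up to the symmetries of the task.
A gradient of accuracy \(\tau\) costs about \(\tau^{-2r}\) examples, and under the learning parity with noise assumption this exponent is optimal for every task.
If \(r\) is infinite, the same assumption gives perception problems that are easy with labels, but on which no polynomial-time algorithm using outcomes beats a constant classifier.
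Order one is the known rank criterion, which is therefore not necessary for efficient recovery, and identifiability is not sufficient.
For example, the rule \(a+b\bmod 5\) has order two and the rule \(a+2b\bmod 5\) has infinite order, although both identify every concept.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A main promise of neuro-symbolic learning is that knowledge can take the place of annotation.
In abductive learning (ABL), a model predicts a concept for each of several inputs, and the only supervision is the outcome of a logical rule applied to the true concepts \citep{zhou2019,dai2019}.
Probabilistic logic systems are trained from the same signal \citep{manhaeve2018}.
The hope is that a perception problem that can be solved with labels can also be solved with outcomes.

Theory has mostly addressed the statistical side of this hope.
A rule may admit reasoning shortcuts, which are wrong concept assignments that explain every outcome \citep{marconato2023}.
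When such ambiguities are excluded, a global minimizer of the outcome error has small concept error \citep{wang2023,he2025}.
\citet{tao2024} give a rank criterion under which the task reduces to learning from noisy single-input labels.

A good global minimizer is useful only if it can be found.
\citet{gao2026} show that ABL training can commit irreversibly to a wrong explanation, and that it can settle at a wrong state even when a shared predictor admits only the true one.
Their analysis uses fixed features, and they name learned representations and mechanisms against premature commitment as goals for future work.
Behind these goals is a more basic question.
\emph{For which tasks does some efficient procedure recover the concepts from outcomes whenever supervised training recovers them from labels, and how many more examples does it need?}

We answer both parts for every finite task whose inputs are independent given their concepts.
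Supervised training is modeled by statistical queries \citep{kearns1998}, which include approximate gradients of arbitrary networks.
We attach to each task a finite system of homogeneous polynomials, with one variable per concept.
The \emph{order} of the task is the least degree up to which these polynomials have no common real zero other than the origin.
Outcomes can replace labels exactly when the order is finite, and the order is the exponent in the cost of doing so.

The main difficulty is that, beyond order one, the outcomes need not determine the supervised gradient at all.
Our simulation does not try to compute it.
It uses the outcomes only to detect linear relations between the class means of different queries.
These relations reduce all that remains unknown about an entire training run to a number of bits that is logarithmic in the gradient accuracy.
At a given accuracy, this number does not depend on the input dimension, the model size or the number of steps.
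All values of these bits can then be tried, and the choice among explanations is postponed until training ends.

The paper makes four contributions.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Dichotomy.}
Assuming that learning parity with noise is hard, a task preserves efficient statistical query learnability if and only if its order is finite (Section~\ref{sec:dichotomy}).
\item \textbf{Recovery with learned representations.}
For every task of finite order, we unconditionally reproduce supervised training without concept labels, pretraining or any assumption on the loss landscape (Section~\ref{sec:simulation}).
\item \textbf{Selection without labels.}
The outcomes suffice to pick an accurate run.
Once a constant accuracy is reached, further gradients cost only a constant factor more examples than with labels (Section~\ref{sec:selection}).
\item \textbf{Optimal exponents.}
For every task of order \(r\), the sample cost \(\tau^{-2r}\) of gradient accuracy \(\tau\) has the best exponent available to any polynomial-time algorithm, under the same hardness assumption (Section~\ref{sec:lower}).
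\end{itemize}
Section~\ref{sec:examples} computes the order of several standard tasks, and Appendix~\ref{app:related} compares our results and techniques with earlier work.

\section{Abductive Tasks and Their Order}
\label{sec:model}

\subsection{Outcomes and supervised learners}

A \emph{task} is a distribution \(\mu\), with rational probabilities, of a pair \((Z,S)\in[c]^k\times\mathcal S\).
Here \(Z=(Z_1,\ldots,Z_k)\) lists the hidden concepts, \(c\ge2\), and \(S\) is an outcome in a finite set.
The explanations compatible with an outcome \(s\) form the set \(\mathcal C_s=\{z:\mu(z,s)>0\}\).
This covers deterministic rules, noisy outcomes, correlated concepts, and the case \(|\mathcal S|=1\) in which only valid sequences are observed.
We assume that every outcome occurs, and that every concept has positive frequency \(\pi_a=\frac1k\sum_i\Pr(Z_i=a)\).

A \emph{perception instance} is a tuple \(P=(P_1,\ldots,P_c)\) of unknown distributions on an input space \(\mathcal X\).
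An \emph{abductive example} is \((X_1,\ldots,X_k,S)\), where the inputs \(X_i\sim P_{Z_i}\) are independent given \((Z,S)\).
This includes the model of independent instances of \citet{wang2023}.
A \emph{labeled example} is \((X,Y)\) with \(Y\sim\pi\) and \(X\sim P_Y\).

Maps \(\alpha:[c]\to[c]\) and classifiers act on tuples coordinatewise.
A \emph{symmetry} is a permutation \(\alpha\) such that \((\alpha(Z),S)\) has law \(\mu\).
Relabeling \(P\) by a symmetry does not change the law of the abductive examples, so we use the two errors
\[
\err(h)=\Pr(h(X)\ne Y),\qquad
\err_\mu(h)=\min_{\text{symmetries }\alpha}\Pr(h(X)\ne\alpha(Y)).
\]
The task is \emph{identifiable} if the identity is the only map \(\alpha\) with \(\alpha(\mathcal C_s)\subseteq\mathcal C_s\) for all \(s\).
In that case \(\err_\mu=\err\).

A supervised \emph{\((T,p,\tau)\)-learner} works in \(T\) rounds.
In each round it submits at most \(p\) queries \(g:\mathcal X\times[c]\to[-1,1]\).
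A \emph{valid oracle} answers each query within \(\tau\) of \(\E g(X,Y)\), in a way that may depend on the queries made so far.
For gradient training, \(T\) is the number of steps, \(p\) is the number of parameters, and the queries are the coordinates of the clipped gradient.
With labels, a batch of \(O(\tau^{-2}\log(Tp/\delta))\) examples per round gives valid answers with probability \(1-\delta\).
Queries and classifiers are circuits, and time bounds are enforced whatever the answers are.

A \emph{family} specifies, for each \(n\), a set of perception instances on inputs of \(\operatorname{poly}(n)\) bits.
It is \emph{learnable from labels} if some \((T,p,\tau)\)-learner, with time and \(1/\tau\) polynomial in \(n\) and \(1/\varepsilon\), achieves \(\err(h)\le\varepsilon\) with probability \(9/10\) for every instance and every valid oracle.
It is \emph{learnable from outcomes} if some algorithm of any kind, given abductive examples and \(\operatorname{poly}(n,1/\varepsilon)\) time, achieves \(\err_\mu(h)\le\varepsilon\) with probability \(2/3\) for every instance.
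The task is fixed, and hidden constants may depend on it unless we say otherwise.

\subsection{What the outcomes can detect}

For a bounded function \(f\) on \(\mathcal X\), let \(\bar f=(\E_{P_a}f)_{a\in[c]}\) be its vector of \emph{class means}.
For \(v\in\R^c\), a nonempty set of positions \(I\subseteq[k]\) and an outcome \(s\), define
\begin{equation}
m_{I,s}(v)=\E\Bigl[\one\{S=s\}\prod_{i\in I}v_{Z_i}\Bigr].
\label{eq:moments}
\end{equation}
This is a homogeneous polynomial of degree \(|I|\) that depends only on the task.
Conditional independence gives
\begin{equation}
\E\Bigl[\one\{S=s\}\prod_{i\in I}f(X_i)\Bigr]=m_{I,s}(\bar f),
\label{eq:observable}
\end{equation}
so its value at \(\bar f\) can be estimated without labels.

Call \(v\) \emph{invisible to degree \(j\)} if \(m_{I,s}(v)=0\) for all \(s\) and all \(I\) with \(1\le|I|\le j\).
The \emph{order} \(r\) of the task is the least \(j\in[k]\) such that only \(v=0\) is invisible to degree \(j\).
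If there is no such \(j\), then \(r=\infty\).
The order is computable from \(\mu\), since it is defined by the solvability of polynomial systems over the reals.
For finite \(r\), put
\begin{equation}
N(v)=\max_{1\le|I|\le r,\ s\in\mathcal S}|m_{I,s}(v)|^{1/|I|},\qquad
\kappa=\min_{\|v\|_\infty=1}N(v)\in(0,1].
\label{eq:kappa}
\end{equation}
The order is one exactly when the matrix with rows \(a\), columns \((i,s)\) and entries \(\Pr(Z_i=a,S=s)\) has rank \(c\).
Up to row scaling, this is the rank criterion of \citet{tao2024}.

\section{Which Rules Can Replace Labels?}
\label{sec:dichotomy}

Our hardness results use the standard \emph{learning parity with noise} (LPN) assumption \citep{blum1993}.
Let \(K\in\F_2^n\) be uniform.
An LPN sample is \((u,\langle u,K\rangle+e)\), with \(u\in\F_2^n\) uniform and \(e\) Bernoulli with mean \(1/4\).
The assumption states that no randomized polynomial-time algorithm distinguishes a stream of LPN samples from a stream of uniform pairs with non-negligible advantage.

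\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let \(\mu\) be a task of order \(r\).
\begin{enumerate}[label=(\roman*)]
\item If \(r<\infty\), every family that is learnable from labels is learnable from outcomes.
\item If \(r=\infty\) and LPN is hard, some family is learnable from labels with zero error and is not learnable from outcomes.
On this family, no polynomial-time algorithm improves on the best constant classifier by any fixed margin, even after relabeling its predictions.
\end{enumerate}
\end{theorem}

Part~(i) allows overlapping classes and places no structural assumption on the inputs of a class.
Part~(ii) applies to all algorithms, so no change of optimizer, loss, curriculum or abduction procedure avoids it.
Sections~\ref{sec:upper} and~\ref{sec:lower} give quantitative forms of the two parts, and Appendix~\ref{app:roadmap} derives the theorem from them.

\begin{example}[Two identifiable rules on opposite sides]
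\label{ex:mod5}
Let \(Z_1,Z_2\) be independent and uniform modulo five.
Consider the outcomes \(Z_1+Z_2\) and \(Z_1+2Z_2\) modulo five.
Both tasks are identifiable, and both satisfy the two unambiguity conditions under which \citet{wang2023} obtain fast statistical rates.
Both fail the rank criterion, because a single input is independent of the outcome.
Write \(\hat v\) for the Fourier transform of \(v\).
The first rule reveals \(\hat v(j)^2\) for every frequency \(j\), so its order is two.
The second reveals \(\hat v(j)\hat v(2j)\), which vanishes for all \(j\) when \(v_a=\cos(2\pi a/5)\).
Its order is infinite.
\end{example}

\begin{remark}[The role of the shared predictor]
If different positions use disjoint sets of concepts, the order is one or infinite.
Indeed, take \(v\ne0\) invisible to degree one, and set it to zero outside the concepts of one position on which it is nonzero.
The result is invisible to degree \(k\).
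Every gain over the rank criterion therefore comes from sharing concepts across positions.
\end{remark}

Some restriction on the supervised learner is needed in part~(i).
A single label flipped with probability \(1/4\) is a task of order one, and transferring the supervised parity learner to that task would break LPN.

\section{Same Gradients, No Labels}
\label{sec:upper}

Throughout this section the order is finite.
We first produce a short list of training runs that contains a supervised one, and then choose from the list.
Appendices~\ref{app:simulation} and~\ref{app:selection} contain the proofs.

\subsection{Simulating a supervised learner}
\label{sec:simulation}

\begin{theorem}[Simulation from outcomes]
\label{thm:simulation}
Let \(\tau,\delta\in(0,1]\).
Given any \((T,p,\tau)\)-learner, there is an algorithm that draws \(T\) batches of
\begin{equation}
b=\Bigl\lceil2\Bigl(\frac{22c}{\kappa\tau}\Bigr)^{2r}
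\ln\frac{2T|\mathcal S|\,(1+kc(p+1))^r}{\delta}\Bigr\rceil
\label{eq:batch}
\end{equation}
abductive examples and executes the learner at most \(2^B\) times on these batches, where
\begin{equation}
B=O\Bigl(c^2\log\frac c\kappa\,\log\frac c{\kappa\tau}\Bigr)
\label{eq:bits}
\end{equation}
with an absolute constant.
For every perception instance there is a valid oracle, whose randomness is independent of the learner's, such that with probability at least \(1-\delta\) one execution coincides with the run of the learner on that oracle.
The algorithm needs only \(\pi\), \(r\) and \(\kappa\), and any positive lower bound may replace \(\kappa\) throughout.
For a fixed task, its time is polynomial in \(1/\tau\), \(\log(1/\delta)\) and the time of the learner.
\end{theorem}

A supervised query is a weighted sum of class means, so it would be enough to solve~\eqref{eq:observable} for \(\bar f\).
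This works at order one, but not in general.
If the outcome says whether two uniform concepts are equal, the moments reveal only the sum and the Euclidean norm of \(\bar f\).

Finite order does let us test whether \(\bar f\) is close to zero.
Applied to \(f-\sum_j\lambda_j\psi_j\), this test decides whether \(\bar f\) is close to \(\sum_j\lambda_j\bar\psi_j\).
We therefore keep \(c\) earlier queries \(\psi_1,\ldots,\psi_c\) as \emph{anchors}, guess their class means, and express every new query through them with bounded coefficients.
A query with no such expression replaces an anchor.
Each replacement doubles the volume spanned by the anchors, so there are only \(O(c\log(c/\kappa\tau))\) replacements in the whole run.

Guessing each new anchor from scratch would give a superpolynomial list.
We avoid this by first shrinking the query until its class means are negligible, and then doubling it repeatedly.
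When a replacement occurs, the previous scale has already located the new anchor up to a bounded number of grid points.

The model's predictions are never used as labels, so the feedback analyzed by \citet{gao2026} does not arise.
Competing explanations correspond to different guesses, and the algorithm follows all of them.

The next corollary needs no robustness assumption on the network.
In \emph{noisy gradient training}, step \(t\) chooses a clipped per-example gradient \(g_t:\mathcal X\times[c]\to[-1,1]^p\) from the history, and observes \(\E g_t(X,Y)+\nu\xi_t\) with \(\nu>0\) and fresh standard Gaussian noise \(\xi_t\).
The architecture, initialization, loss and update rule are arbitrary.

\begin{corollary}[Learned representations]
\label{cor:gradient}
Apply Theorem~\ref{thm:simulation} to \(T\) steps of noisy gradient training, with \(\tau=\min\{1,2\nu\delta/\sqrt{Tp}\}\).
If the supervised trajectory has some property with probability \(\beta\), then some execution has that property with probability at least \(\beta-2\delta\).
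\end{corollary}

The number of executions is a polynomial in \(1/\tau\) whose degree grows with \(c\).
For the equality rule we have \(\kappa\ge1/c\), so this degree is \(O(c^2\log c)\).
No general simulation can do much better.

\begin{proposition}[The search is necessary]
\label{prop:list}
Let \(Z\) be uniform on \([c]^2\) and \(S=\one\{Z_1=Z_2\}\).
There are \(c^2\) fixed queries with the following property.
Suppose an algorithm uses any number of abductive examples and, for every instance, outputs with probability at least \(1/2\) a list that contains a \(\tau\)-accurate vector of answers.
Then its maximum list size is \(\Omega(\tau^{-(c-1)(c-2)/2})\).
\end{proposition}

\subsection{Selecting an accurate execution}
\label{sec:selection}

Let \(\mu_h\) be the law of \((h(X_1),\ldots,h(X_k),S)\), and let \(R(h)\) be the probability that the predicted tuple lies outside \(\mathcal C_S\).
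Both can be estimated from abductive examples.
Write \(\mu_{\min}\) for the least positive value of \(\mu\).

\begin{proposition}[Certificates of concept accuracy]
\label{prop:selection}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \(r<\infty\), there is a constant \(C_\mu\) such that \(\err_\mu(h)\le C_\mu\|\mu_h-\mu\|_1\) for all \(P\) and \(h\).
\item If the task is identifiable, then \(\err(h)\le c^kR(h)/\mu_{\min}\) for all \(P\) and \(h\).
\end{enumerate}
In either case, suppose that a list \(\mathcal H\) contains a classifier with \(\err\le\varepsilon\).
Minimizing the empirical certificate on \(O(\varepsilon^{-2}\log(2|\mathcal H|/\delta))\) fresh abductive examples then gives \(\err_\mu=O(\varepsilon)\) with probability at least \(1-\delta\).
\end{proposition}

By part~(i), matching the distribution of the task removes every shortcut other than a symmetry.
Part~(ii) does not use the probabilities in \(\mu\) for selection.
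For an identifiable task, Theorem~\ref{thm:dichotomy}(i) therefore also holds when the algorithm knows only the sets \(\mathcal C_s\), the order, and lower bounds on \(\kappa\) and \(\mu_{\min}\) (Remark~\ref{rem:prior}).

A moderately accurate classifier also makes the rest of training cheaper.

\begin{corollary}[The exponent is paid only at the start]
\label{cor:warm}
Let \(r<\infty\).
Suppose we are given a classifier that, up to a permutation, has accuracy at least \(3/4\) on every concept.
Then the conclusion of Theorem~\ref{thm:simulation} holds with \(b=O(\tau^{-2}\log(2Tp/\delta))\) and \(B=O(\log(2/\tau))\).
\end{corollary}

For a family that is learnable from labels, Theorem~\ref{thm:simulation} and Proposition~\ref{prop:selection} supply such a classifier, by simulating the learner at a constant target error \(\varepsilon_0\).
Write \(T_\varepsilon\) and \(\tau_\varepsilon\) for the learner's parameters at target error \(\varepsilon\).
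Up to constant and logarithmic factors, error \(O(\varepsilon)\) then costs
\[
T_{\varepsilon_0}\tau_{\varepsilon_0}^{-2r}+T_\varepsilon\tau_\varepsilon^{-2}+\varepsilon^{-2}
\]
abductive examples.
The exponent \(2r\) occurs only in a term that does not depend on \(\varepsilon\).

\section{The Price of Outcomes}
\label{sec:lower}

One construction gives both the impossibility at infinite order and the optimal exponent at finite order.
Let \(\acc(h)=\max_{\alpha:[c]\to[c]}\Pr(\alpha(h(X))=Y)\) and \(\pi_{\max}=\max_a\pi_a\).
A constant classifier has \(\acc=\pi_{\max}\).
We use the convention \(\gamma^\infty=0\).
The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for every task]
\label{thm:lower}
Fix a task of order \(r\le\infty\) and an integer \(q\ge1\), and put \(\gamma=n^{-q}\).
There is a family \(\{P^K:K\in\F_2^n\}\) on inputs of \(O(n^2)\) bits with the following properties.
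\begin{enumerate}[label=(\roman*)]
\item A polynomial-time \((1,n,\tau)\)-learner with \(\tau=\Theta(\gamma/n)\) finds \(K\) and, from it, a classifier of zero error.
\item With unbounded time, twenty abductive examples determine \(K\) with probability \(1-o(1)\).
\item Assume that LPN is hard.
Let a polynomial-time algorithm output \(h\) from \(M\) abductive examples, where \(M\gamma^{2r}\to0\).
For uniform \(K\) and every fixed \(\varepsilon>0\), we have \(\acc(h)\le\pi_{\max}+\varepsilon\) with probability \(1-o(1)\).
\end{enumerate}
\end{theorem}

For finite \(r\), Section~\ref{sec:upper} learns this family to any constant error from \(O(\tau^{-2r}\log n)\) examples.
Part~(iii) excludes \(o(\tau^{-2rq/(q+1)})\) examples.
Since \(q\) is arbitrary, the exponent \(2r\) cannot be lowered for any task.
Part~(ii) shows that the obstacle is computational.

Each input in the construction consists of an encryption of its concept under the key \(K\), together with a weak hint about one bit of \(K\).
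The bias of the hint in class \(a\) is proportional to \(v_a\), where \(v\) is invisible below degree \(r\).
With labels, averaging the hints within one class reveals the key.
With outcomes, all terms of degree below \(r\) cancel.
The delicate point is that, given the hints and the outcome, the encrypted concepts themselves depend on the key.
We handle this with the methods of \citet{applebaum2009} and \citet{applebaum2011} for encrypting key-dependent messages.

For methods that use the abductive data only through approximate averages, no assumption is needed.
This includes ABL with clipped and approximately computed gradients, for any network.

\begin{proposition}[Unconditional form]
\label{prop:sq}
With \(r\) and \(\gamma\) as above, there is a family that satisfies Theorem~\ref{thm:lower}(i) and has the following property.
Let an algorithm ask for the means of at most \(2^{n/4}\) functions of an abductive example, with values in \([-1,1]\).
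There are answers with error at most \(2^k\gamma^r+2^{-n/4}\) under which, for uniform \(K\), its output has \(\acc(h)\le\pi_{\max}+o(1)\) with probability \(1-o(1)\).
\end{proposition}

\section{Orders of Standard Tasks}
\label{sec:examples}

Table~\ref{tab:orders} applies the criterion to several tasks.
Appendix~\ref{app:examples} gives their precise definitions and verifies each entry.

\begin{table}[ht]
\centering
\caption{Orders of standard tasks.
In the modular rows, \(c\) is an odd prime, \(k\ge2\), and the weights and their sum are nonzero modulo \(c\).}
\label{tab:orders}
\small
\begin{tabular}{lcc}
\toprule
Task & Identifiable & Order\\
\midrule
Sum of independent digits, or bag counts & yes & \(1\)\\
Completed Sudoku boards without clues & no & \(2\)\\
Correct single-digit equations \(a+b=d\) & no & \(2\)\\
\(\sum_iw_iZ_i\bmod c\), with all \(w_i=\pm w_1\) & yes & \(k\)\\
\(\sum_iw_iZ_i\bmod c\), with some \(w_i\ne\pm w_1\) & yes & \(\infty\)\\
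Marking a written sum \(a+b=10t+u\) right or wrong & yes & \(\infty\)\\
\bottomrule
\end{tabular}
\end{table}

Every finite order occurs, and so does infinite order, already among identifiable tasks.
The pairwise count task on which \citet[Section~5.2]{gao2026} find a wrong attractor has order one, because the counts zero and two reveal the concepts.
That failure is thus caused by the update rule and not by the supervision.

The two equation tasks show how far order is from the earlier criteria.
Correct single-digit equations give a matrix of rank at most two for ten concepts, and reading every digit as zero satisfies all of them.
Nevertheless the order is two and the only symmetry is the identity, so Theorem~\ref{thm:dichotomy} recovers the true digits.
The marking task has no shortcut at all, but it falls on the hard side.

\section{Conclusion}

The order of a task decides whether its outcomes can replace concept labels in efficient statistical query learning, and it gives the optimal exponent of the sample cost.
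At finite order, premature commitment can always be avoided by following polynomially many explanations and choosing at the end.
At infinite order, no efficient training mechanism works for all learnable perception problems unless LPN is easy.

The results have three limitations.
They assume that inputs are independent given their concepts.
They treat the task as fixed, and the search in Theorem~\ref{thm:simulation} is too large to run as stated for ten concepts.
Finally, the hard instances are cryptographic, so infinite order does not imply failure on natural images.
It remains open which additional structure lets a single local training run replace the search.

\section*{AI-Use Disclosure}
An AI system developed and wrote this paper.
The proofs have not been checked by a proof assistant.

\section*{Reproducibility Statement}
The paper is theoretical and reports no experiments.
Section~\ref{sec:model} defines the model, Section~\ref{sec:dichotomy} states the only hardness assumption, and Appendices~\ref{app:roadmap}--\ref{app:examples} prove all results.

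\clearpage
\appendix

\section{Related Work}
\label{app:related}

\paragraph{Shortcuts and statistical learnability.}
\citet{marconato2023}, \citet{takemura2026} and \citet{xu2026} study the relabelings that preserve the outcomes of a rule.
\citet{wang2023} prove error bounds for empirical risk minimization when constant tuples have distinct outcomes, with faster rates when changing the label at some fixed position always changes the outcome.
\citet{he2025} characterize learnability through a derived constraint satisfaction problem, for hypotheses that already group the inputs by concept.
Proposition~\ref{prop:selection}(ii) is a variant of these bounds.
These works do not bound the time needed to learn the grouping.

\paragraph{Training dynamics and the cost of reasoning.}
\citet{gao2026} analyze one update rule on fixed features, whereas we ask what any efficient procedure can achieve.
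We make no convergence claim for their update.
\citet{maene2024} study the cost of computing gradients through large logical formulas.
Our lower bounds hold for rules of constant size, for which exact abduction is trivial.

\paragraph{Reductions through single inputs.}
\citet{kearns1998} simulates statistical queries under label noise, and handles an unknown noise rate by trying all values and validating the results.
\citet{blumkalai1998} treat the disjunction of independent labels, and \citet{fotakis2021} simulate statistical queries from information-preserving coarse labels.
\citet{tao2024} use the position and the outcome as a noisy label.
These reductions invert a linear map, and we regard the order-one case of Theorem~\ref{thm:dichotomy}(i) as essentially known from them.
\citet{tao2024} read rank deficiency as a sign of possible failure.
Theorem~\ref{thm:dichotomy} says for which deficient tasks that failure can always be avoided.

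\paragraph{Conditionally independent views.}
Co-training uses a weak predictor on one view as a noisy label for another \citep{blummitchell1998}, and Corollary~\ref{cor:warm} applies this idea.
\citet{balcan2010} learn binary linear separators from independent views and one labeled example.
The closest algorithmic work beyond order one is that of \citet{steinhardt2016}, who estimate risks and gradients from three independent views of a label by tensor decomposition.
Their bounds depend on the least singular value of a matrix of class means, and their learner starts from a seed model.
Theorem~\ref{thm:simulation} needs neither, and it applies to rules whose moments do not determine the class means.

\paragraph{Exponents and computational gaps.}
The order is analogous to the distribution complexity of planted constraint satisfaction \citep{feldman2015} and to the information exponent of single-index models \citep{benarous2021}.
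With several concepts, the first nonvanishing degree depends on a direction in \(\R^c\), and the order takes the worst direction.
\citet{yi2016} show that weaker labels can widen a computational gap in a specific binary model.

\paragraph{Techniques.}
The anchor replacement is the determinant argument for barycentric spanners of \citet{awerbuch2008}.
Answering most queries from a few informative ones is familiar from private query release \citep{roth2010}.
In the lower bound, the encryption of affine functions of an LPN key is due to \citet{applebaum2009}, and its extension by randomized encodings is due to \citet{applebaum2011}.
The encoding we use is the randomization of \citet{kilian1988}.
Lemma~\ref{lem:kdm} proves the special case that we need.
Proposition~\ref{prop:sq} uses the orthogonality argument of \citet{kearns1998} and \citet{blum1994}.
\citet{abbe2021} describe when gradient training is equivalent to statistical query learning.

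\section{Proof Roadmap and Common Tools}
\label{app:roadmap}

Table~\ref{tab:roadmap} lists where each result is proved.

\begin{table}[ht]
\centering
\caption{Results and their main ingredients.}
\label{tab:roadmap}
\small
\begin{tabular}{lll}
\toprule
Result & Main ingredient & Proof\\
\midrule
Theorem~\ref{thm:simulation}, Corollary~\ref{cor:gradient} & Zero test, anchors, doubling of scales & Appendices~\ref{app:procedure}--\ref{app:sim-proof}\\
Proposition~\ref{prop:list} & Hidden rotation & Appendix~\ref{app:list}\\
Proposition~\ref{prop:selection}, Corollary~\ref{cor:warm} & Rigidity of confusion matrices & Appendix~\ref{app:selection}\\
Theorem~\ref{thm:lower} & Invisible hints, key-dependent encryption & Appendices~\ref{app:hints}--\ref{app:lower-proof}\\
Proposition~\ref{prop:sq} & Orthogonal characters & Appendix~\ref{app:sq}\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Moments control class means]
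\label{lem:gauge}
If \(r<\infty\), then \(0<\kappa\le1\) and \(\kappa\|v\|_\infty\le N(v)\le\|v\|_\infty\) for all \(v\in\R^c\).
\end{lemma}

\begin{proof}
The bound \(|m_{I,s}(v)|\le\|v\|_\infty^{|I|}\) gives the upper inequality.
The function \(N\) is continuous, and it vanishes only at zero by the definition of \(r\).
Its minimum on the unit sphere is therefore positive.
The lower inequality follows from \(N(tv)=|t|N(v)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy} from the later results]
For part~(i), take the supervised learner with target error \(\varepsilon/C\), for a large constant \(C\) depending on \(\mu\).
Apply Theorem~\ref{thm:simulation} with \(\delta=1/20\).
With probability at least \(17/20\), one of the polynomially many outputs has error at most \(\varepsilon/C\).
Proposition~\ref{prop:selection} with \(\delta=1/20\) then gives \(\err_\mu\le\varepsilon\), with overall probability at least \(4/5\).

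Part~(ii) is Theorem~\ref{thm:lower} with \(q=1\).
There the condition on \(M\) is empty, and \(1-\err_\mu(h)\le\acc(h)\) while \(\pi_{\max}<1\).
\end{proof}

\section{Simulation from Outcomes}
\label{app:simulation}

\subsection{The procedure}
\label{app:procedure}

Let \(\theta=2^{-L}\) be the largest power of two with \(11c\theta/\kappa\le\tau\), so that \(\theta>\kappa\tau/(22c)\).
Set
\[
\rho=3c\theta,\qquad E=\frac{11c\theta}\kappa,\qquad
D=\Bigl\lceil\frac{23c}\kappa\Bigr\rceil,\qquad
J=\Bigl\lceil c\log_2\frac{\sqrt c}\theta\Bigr\rceil .
\]
Write \(\lfloor u\rceil\) for the rounding of each coordinate of \(u\) to a nearest multiple of \(\theta\).

In round \(t\), let \(\widehat m_{I,s}(f)\) be the average of \(\one\{S=s\}\prod_{i\in I}f(X_i)\) over batch \(t\).
We say that \(f\) \emph{passes} if
\[
|\widehat m_{I,s}(f)|\le2\rho^{|I|}\qquad\text{for all }s\text{ and all }I\text{ with }1\le|I|\le r.
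\]

There is one execution for each sequence of \(J\) \emph{guesses} in \(\{-D,\ldots,D\}^c\).
This gives \(B=cJ\log_2(2D+1)\), which satisfies~\eqref{eq:bits}.
All executions use the same batches and the same random coins of the learner.

An execution keeps \(c\) anchors \((\psi_j,w_j)\), with \(\psi_j:\mathcal X\to[-1,1]\) and \(w_j\in[-1,1]^c\).
Let \(W\) be the matrix with columns \(w_j\).
Initially every \(\psi_j\) is zero and \(W\) is \(\theta\) times the identity.
The anchors are kept from one query and one round to the next.

To estimate the class means of \(\varphi:\mathcal X\to[-1,1]\), set \(u_L=0\).
Then, for \(\ell=L-1,\ldots,0\), put \(f=2^{-\ell}\varphi\) and perform one of two steps.
\begin{enumerate}[label=(\alph*)]
\item If \(f-\sum_j\lambda_j\psi_j\) passes for some \(\lambda\in(\theta\mathbb Z\cap[-2,2])^c\), take the first such \(\lambda\) and set \(u_\ell=W\lambda\).
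\item Otherwise read the next guess \(d\), and set \(w=\lfloor2u_{\ell+1}\rceil+\theta d\) and \(u_\ell=w\).
Compute \(\beta=W^{-1}w\), choose \(j\) maximizing \(|\beta_j|\), and replace anchor \(j\) by \((f,w)\).
\end{enumerate}
The estimate is \(u(\varphi)=u_0\).
A query \(g\) is answered by \(\sum_a\pi_a\,u(g(\cdot,a))_a\).

The execution is abandoned in step~(b) if no guess remains, if \(w\notin[-1,1]^c\), or if \(\|\beta\|_\infty\le2\).
A replacement multiplies \(\det W\) by \(\beta_j\), by Cramer's rule, so \(W\) stays invertible.
An execution makes at most \(TpcL(4/\theta+1)^c\) tests, which gives the stated running time.

\subsection{The guided execution}

For the analysis, consider the \emph{guided execution}, which knows \(P\).
In step~(b) it uses the integer vector \(d\) that makes \(w=\lfloor\bar f\rceil\).
We will show that, with high probability, it is one of the executions above.

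Let \(\mathcal F_t\) consist of its anchor functions at the start of round \(t\), and of the functions \(g(\cdot,a)\) for the queries \(g\) of that round.
Thus \(|\mathcal F_t|\le c(p+1)\).
Call the round \emph{good} if the batch average of
\[
\one\{S=s\}\prod_{i\in I}f_i(X_i)
\]
is within \(\theta^r\) of its mean for every \(s\), every \(I\) with \(1\le|I|\le r\), and every choice of \(f_i\in\mathcal F_t\).

\begin{lemma}[Zero test]
\label{lem:test}
With probability at least \(1-\delta\), every round of the guided execution is good.
In a good round, every tested function \(F\) satisfies
\[
\|\bar F\|_\infty\le\rho\ \Longrightarrow\ F\text{ passes}\ \Longrightarrow\ \|\bar F\|_\infty\le3\rho/\kappa .
\]
\end{lemma}

\begin{proof}
The set \(\mathcal F_t\) is determined by the learner's coins and the earlier batches, so it is independent of batch \(t\).
A round involves at most \(|\mathcal S|(1+kc(p+1))^r\) averages of variables in \([-1,1]\).
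By Hoeffding's inequality, each deviates by more than \(\theta^r\) with probability at most \(2\exp(-b\theta^{2r}/2)\).
A union bound and~\eqref{eq:batch} give the first claim.

An anchor function created during the round is a member of \(\mathcal F_t\) multiplied by a number in \((0,1]\).
Hence \(F\) is a linear combination of members of \(\mathcal F_t\) whose coefficients have absolute sum at most \(1+2c\le3c\).
Expanding the product and using~\eqref{eq:observable} gives
\[
|\widehat m_{I,s}(F)-m_{I,s}(\bar F)|\le(3c)^{|I|}\theta^r\le\rho^{|I|}.
\]
This bound holds for all such combinations at once, so \(F\) may depend on batch \(t\).
If \(\|\bar F\|_\infty\le\rho\), then \(|m_{I,s}(\bar F)|\le\rho^{|I|}\), and \(F\) passes.
If \(F\) passes, then \(|m_{I,s}(\bar F)|\le3\rho^{|I|}\).
Thus \(N(\bar F)\le3\rho\), and Lemma~\ref{lem:gauge} completes the proof.
\end{proof}

\begin{lemma}[Few guesses suffice]
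\label{lem:anchors}
As long as the rounds are good, the guided execution is not abandoned, uses at most \(J\) guesses, and takes each of them in \(\{-D,\ldots,D\}^c\).
Each of its estimates satisfies \(\|u(\varphi)-\bar\varphi\|_\infty\le E\).
\end{lemma}

\begin{proof}
Every anchor satisfies
\begin{equation}
\|w_j-\bar\psi_j\|_\infty\le\theta,\qquad\|w_j\|_\infty\le1.
\label{eq:invariant}
\end{equation}
This holds initially.
It also holds for a new anchor, because \(w=\lfloor\bar f\rceil\) and \(\pm1\) are multiples of \(\theta\).

\emph{Accuracy.}
We claim that \(\|u_\ell-2^{-\ell}\bar\varphi\|_\infty\le E\) at every scale.
At \(\ell=L\) the error is at most \(\theta\), and after step~(b) it is at most \(\theta/2\).
After step~(a), Lemma~\ref{lem:test} and~\eqref{eq:invariant} give
\[
\|\bar f-W\lambda\|_\infty
\le\Bigl\|\bar f-\sum_j\lambda_j\bar\psi_j\Bigr\|_\infty+2c\theta
\le\frac{9c\theta}\kappa+2c\theta\le E.
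\]

\emph{Size of a guess.}
Accuracy at scale \(\ell+1\) gives \(\|2u_{\ell+1}-\bar f\|_\infty\le2E\).
Therefore
\[
\theta\|d\|_\infty=\bigl\|\lfloor\bar f\rceil-\lfloor2u_{\ell+1}\rceil\bigr\|_\infty\le2E+\theta\le D\theta .
\]

\emph{Number of guesses.}
Suppose that step~(b) is reached with \(\|\beta\|_\infty\le2\).
Then \(\lambda=\lfloor\beta\rceil\) is one of the vectors tried in step~(a).
Since \(w=W\beta\),
\begin{align*}
\Bigl\|\bar f-\sum_j\lambda_j\bar\psi_j\Bigr\|_\infty
&\le\|\bar f-w\|_\infty+\|W(\beta-\lambda)\|_\infty+\sum_j|\lambda_j|\,\|w_j-\bar\psi_j\|_\infty\\
&\le\frac\theta2+\frac{c\theta}2+2c\theta\le\rho .
\end{align*}
By Lemma~\ref{lem:test} the corresponding function passes, a contradiction.
Hence \(\|\beta\|_\infty>2\), and each replacement more than doubles \(|\det W|\).
This quantity starts at \(\theta^c\), and it is at most \(c^{c/2}\) by Hadamard's inequality.
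Step~(b) is therefore reached at most \(J\) times in the whole execution.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:simulation} and Corollary~\ref{cor:gradient}}
\label{app:sim-proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Define an oracle that answers as the guided execution does, until that execution is abandoned or is about to give an answer with error above \(\tau\).
From then on the oracle returns exact values.
This oracle is valid, and its answers depend only on \(P\), the batches and the queries made so far.

Suppose that all rounds are good, which has probability at least \(1-\delta\).
Since \(\E g(X,Y)=\sum_a\pi_a\E_{P_a}g(\cdot,a)\), Lemma~\ref{lem:anchors} shows that every guided answer has error at most \(E\le\tau\).
The oracle thus agrees with the guided execution throughout.
By the same lemma, the guided guesses, padded with zeros, form one of the enumerated sequences.
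The execution with that sequence coincides with the guided one.

The argument uses \(\kappa\) only through the inequalities of Lemma~\ref{lem:gauge}, so any positive lower bound may replace it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Regard the training procedure as a learner that queries the coordinates of \(g_t\) and adds the Gaussian noise itself.
Run it on the oracle of Theorem~\ref{thm:simulation}.
Condition on the batches and on all of the learner's randomness except the Gaussian noise.
Given the earlier noisy gradients, the next one is Gaussian with variance \(\nu^2\) in each direction, and its mean is within Euclidean distance \(\tau\sqrt p\) of the supervised mean.
By the chain rule, the relative entropy between the two laws of the trajectory is at most \(Tp\tau^2/(2\nu^2)\le2\delta^2\).
Pinsker's inequality bounds their total variation distance by \(\delta\), and averaging removes the conditioning.
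The run on the oracle is one of the executions except with probability \(\delta\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}
\label{app:list}

\begin{proof}
Take \(\mathcal X=[c]\).
Let \(O\) be a \(c\times c\) matrix that sends the all-ones vector \(\one\) to zero and acts as an orthogonal map of \(\one^\perp\).
Its rows and columns sum to zero and its entries lie in \([-1,1]\), so \(P_a(x)=(1+O_{ax})/c\) defines an instance.
The pair \((X_1,X_2)\) is uniform, and
\[
\Pr(X_1=x,\ X_2=x',\ S=1)=\frac{c+(O^\top O)_{xx'}}{c^4}.
\]
The matrix \(O^\top O\) is the projection onto \(\one^\perp\).
Hence the law of the data, and so the law of the output list, does not depend on \(O\).

The query that indicates the event \(\{X=x,Y=a\}\) has mean \((1+O_{ax})/c^2\).
The matrices \(O\) form a compact manifold of dimension \((c-1)(c-2)/2\).
We can therefore choose \(\Omega(\tau^{-(c-1)(c-2)/2})\) of them such that any two differ by more than \(2c^2\tau\) in some entry.
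A vector of answers is \(\tau\)-accurate for at most one chosen matrix.
Summing the success probabilities shows that the expected list size is at least half the number of chosen matrices.
\end{proof}

For this task \(m_{\{1,2\},1}(v)=\|v\|_2^2/c^2\), while the moments of degree one vanish on \(\one^\perp\).
Thus \(r=2\) and \(\kappa\ge1/c\), as stated in Section~\ref{sec:simulation}.

\section{Selection and Continued Training}
\label{app:selection}

The confusion matrix of \(h\) is the row-stochastic matrix \(Q_{aa'}=P_a(h(X)=a')\).
For any row-stochastic \(Q\), define
\[
\mu_Q(z',s)=\sum_z\mu(z,s)\prod_iQ_{z_iz'_i}.
\]
Conditional independence gives \(\mu_h=\mu_Q\).
In this appendix the norm of a matrix is its largest absolute row sum, and \(\mathrm{Id}\) is the identity.
Let \(G\) be the finite group of permutation matrices of symmetries of \(\mu\).

\begin{lemma}[Rigidity]
\label{lem:rigidity}
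If \(r<\infty\), there is a constant \(C_\mu\) such that every row-stochastic \(Q\) satisfies
\[
\min_{\Pi\in G}\|Q-\Pi\|\le C_\mu\|\mu_Q-\mu\|_1 .
\]
\end{lemma}

\begin{proof}
We first show that \(\mu_Q=\mu\) implies \(Q\in G\).
The moments~\eqref{eq:moments} of \(\mu_Q\) at \(v\) are the moments of \(\mu\) at \(Qv\).
Hence \(N(Q^nv)=N(v)\) for all \(n\ge1\), and Lemma~\ref{lem:gauge} gives \(\|Q^nv\|_\infty\ge\kappa\|v\|_\infty\).
Thus \(Q\) is invertible and the powers \(Q^{-n}\) are bounded, which forces \(|\det Q|\ge1\).
By Hadamard's inequality, every row of \(Q\) then has Euclidean norm one.
A probability vector of norm one is a coordinate vector.
So \(Q\) is a permutation matrix, and it belongs to \(G\).

Suppose now that no constant works.
Then there are matrices \(Q_n\notin G\) for which the ratio of \(\|\mu_{Q_n}-\mu\|_1\) to the distance from \(Q_n\) to \(G\) tends to zero.
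That distance is bounded, so by the first paragraph a subsequence converges to some \(\Pi\in G\).
Multiplying \(Q_n\) on the right by \(\Pi^{-1}\) changes neither term of the ratio, so we may assume \(\Pi=\mathrm{Id}\).

Write \(Q_n=\mathrm{Id}+t_n\Delta_n\), with \(t_n>0\) and \(\|\Delta_n\|=1\), and pass to a subsequence along which \(\Delta_n\to\Delta\).
The matrix \(\Delta\) has norm one, zero row sums and nonnegative off-diagonal entries.
Let \(\mathcal L\) be the sum, over the \(k\) positions, of \(\Delta\) acting on that tensor factor.
Then \(Q_n^{\otimes k}=\mathrm{Id}+t_n\mathcal L+o(t_n)\).
Since \(\|\mu_{Q_n}-\mu\|_1=o(t_n)\), each row vector \(\mu(\cdot,s)\) satisfies \(\mu(\cdot,s)\mathcal L=0\).

For \(t\ge0\), the matrix \(e^{t\Delta}\) is row-stochastic and \((e^{t\Delta})^{\otimes k}=e^{t\mathcal L}\).
It therefore preserves \(\mu\) and lies in \(G\).
A continuous path in a finite set is constant, so \(\Delta=0\), a contradiction.
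\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
(i) If \(\Pi\) is the matrix of \(\alpha\), then
\[
\Pr(h(X)\ne\alpha(Y))=\sum_a\pi_a(1-Q_{a\alpha(a)})\le\|Q-\Pi\|,
\]
and Lemma~\ref{lem:rigidity} applies.

(ii) We may assume \(R(h)<\mu_{\min}c^{-k}\), since otherwise the bound is trivial.
Let \(\alpha(a)\) be the index of a largest entry in row \(a\) of \(Q\), so that \(Q_{a\alpha(a)}\ge1/c\).
If some \(z\in\mathcal C_s\) had \(\alpha(z)\notin\mathcal C_s\), it would contribute at least \(\mu_{\min}c^{-k}\) to \(R(h)\).
Identifiability therefore makes \(\alpha\) the identity, and \(Q_{aa}\ge1/c\) for all \(a\).

Fix \(a\ne a'\).
There are \(s\), \(z\in\mathcal C_s\) and a position with \(z_i=a\) such that changing this one entry to \(a'\) leaves \(\mathcal C_s\).
Otherwise, successive changes would show that the map sending \(a\) to \(a'\) and fixing the other concepts preserves every \(\mathcal C_s\).
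Hence \(R(h)\ge\mu_{\min}c^{-(k-1)}Q_{aa'}\).
Summing over \(a'\ne a\) and averaging over \(a\) proves the bound.

For the last claim, a union bound over positions gives \(\Pr(h(X_i)\ne Z_i\text{ for some }i)\le k\err(h)\).
A classifier with error at most \(\varepsilon\) thus has both certificates at most \(2k\varepsilon\).
By Hoeffding's inequality and a union bound, the stated sample estimates the certificates of all members of \(\mathcal H\) within \(\varepsilon\).
The empirical minimizer then has certificate at most \((2k+2)\varepsilon\).
\end{proof}

\begin{remark}[Unknown probabilities]
\label{rem:prior}
The simulation uses \(\pi\) only in the final weighted sum that answers a query.
If \(\pi\) is unknown, run it with tolerance \(\tau/2\) for every \(\pi'\) in a \((\tau/4)\)-net of the simplex in the \(\ell_1\) norm.
The guided estimates have entries of size at most two, so a nearest \(\pi'\) gives answers within \(\tau\).
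This adds \(O(c\log(c/\tau))\) to \(B\).
Selection by \(R\) uses only the sets \(\mathcal C_s\).
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Let \(h_0\) be the given classifier and \(Q\) its confusion matrix.
Then \(Q\) is within \(1/2\) of a permutation matrix, so it is invertible.
From an abductive example, choose a uniform position \(i\), and keep the input \(X_i\) together with the outcome
\[
S'=\bigl(i,\ S,\ (h_0(X_j))_{j\ne i}\bigr).
\]
Given its concept and \(S'\), the kept input has the law \(P_{Z_i}\).
We thus obtain examples of a task with one input and the same frequencies \(\pi\).
Its moment at the outcome \((i,s,z')\) is
\[
\frac1k\sum_z\mu(z,s)\,v_{z_i}\prod_{j\ne i}Q_{z_jz'_j}.
\]
Suppose that all these moments vanish.
Invertibility of \(Q^{\otimes(k-1)}\) gives \(\sum_{z_i}\mu(z,s)v_{z_i}=0\) for every \(i\), every \(s\) and all values of the other entries of \(z\).
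Then every \(m_{I,s}(v)\) vanishes, and so \(v=0\).

The new task therefore has order one.
Its largest absolute moment is continuous and positive on the compact set of such matrices \(Q\) and unit vectors \(v\).
It is thus at least a constant \(\kappa_1>0\) that depends only on \(\mu\).
Apply Theorem~\ref{thm:simulation} with \(r=1\) and the lower bound \(\kappa_1\).
That theorem does not need to know \(Q\), and its proof does not use rationality of the new task's probabilities.
\end{proof}

\section{Lower Bounds}
\label{app:lower}

Let \(n\ge2\), so that \(\gamma\le1/2\).
Choose \(v\ne0\) invisible to degree \(r-1\), or to degree \(k\) if \(r=\infty\).
For \(r=1\) any nonzero vector will do.
Normalize it so that \(\|v\|_\infty=v_{a_*}=1\) for some concept \(a_*\).
These conditions are polynomial with rational coefficients, so we can take the entries of \(v\) to be real algebraic numbers.
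They are then computable to \(n\) bits in polynomial time.

\subsection{Hints}
\label{app:hints}

A \emph{hint} for concept \(a\) is a pair \((j,\zeta)\in[n]\times\{\pm1\}\), drawn with probability
\[
\frac{1+\gamma v_a\zeta(-1)^{K_j}}{2n}.
\]
Let \(H=((j_i,\zeta_i))_{i\le k}\) collect the hints in an abductive example.
Under the \emph{null law}, \(H\) is uniform and independent of \(S\), and \(S\) has its usual marginal.

\begin{lemma}[What the hints reveal]
\label{lem:hints}
The key is determined by \(n\) nonadaptive supervised queries of tolerance \(\pi_{a_*}\gamma/(2n)\).
For every \(K\), the density of \((H,S)\) relative to the null law is within \(2^k\gamma^r\) of one.
Consequently, \(M\) independent copies of \((H,S)\) are within total variation distance \(2^k\gamma^r\sqrt M\) of \(M\) null copies.
\end{lemma}

\begin{proof}
The query \(\zeta\,\one\{j=l,\ Y=a_*\}\) has mean \(\pi_{a_*}\gamma(-1)^{K_l}/n\), so the sign of its answer gives \(K_l\).
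The relative density at \((H,s)\) is
\[
\sum_z\frac{\mu(z,s)}{\Pr(S=s)}\prod_i\bigl(1+\gamma v_{z_i}\zeta_i(-1)^{K_{j_i}}\bigr)
=1+\sum_{I\ne\emptyset}\gamma^{|I|}\frac{m_{I,s}(v)}{\Pr(S=s)}\prod_{i\in I}\zeta_i(-1)^{K_{j_i}}.
\]
The terms with \(|I|<r\) vanish, and \(|m_{I,s}(v)|\le\Pr(S=s)\).
This proves the second claim.
The \(\chi^2\) divergence of one copy, and hence its relative entropy, is at most \(4^k\gamma^{2r}\).
Additivity of relative entropy and Pinsker's inequality give the last claim.
\end{proof}

Given \((H,S)\), the conditional law of the concepts is
\begin{equation}
\Pr(Z=z\mid H,S)\ \propto\ \mu(z,S)\prod_i\bigl(1+\gamma v_{z_i}\zeta_i(-1)^{y_i}\bigr),
\qquad y=(K_{j_1},\ldots,K_{j_k}).
\label{eq:posterior}
\end{equation}
It depends on the key only through the \(k\) bits in \(y\).

\subsection{Encrypting a concept that depends on the key}

Identify \([c]\) with \(\mathbb Z_c\), and let \(\Omega=\F_2^k\times\mathbb Z_c\).
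A map \(o:\Omega\to\mathbb Z_c\) is \emph{balanced} if all its fibers have size \(2^k\).
A \emph{codeword} is a tuple \((\omega,\sigma_1,\ldots,\sigma_k,o)\), where \(\omega\in\Omega\), each \(\sigma_i\) is a permutation of \(\Omega\), and \(o\) is balanced.
Its \emph{value} is \(o(\sigma_k\cdots\sigma_1\omega)\).
We write a codeword as a string of \(\Lambda=O(1)\) bits by concatenating fixed-length descriptions of its components.

To \emph{encrypt} \(a\), draw a uniform codeword of value \(a\).
For each of its bits \(\beta\), output a \emph{block} of \(n\) independent pairs
\[
(u,\ \langle u,K\rangle+e+\beta),
\]
where \(u\) is uniform and \(e\) is Bernoulli with mean \(1/4\).

\begin{lemma}[Key-dependent messages]
\label{lem:kdm}
There is a polynomial-time procedure that takes indices \(j_1,\ldots,j_k\in[n]\), a function \(g:\F_2^k\to\mathbb Z_c\) and a stream of pairs, and behaves as follows.
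If the pairs are LPN samples with key \(K\), its output is distributed as an encryption of \(g(K_{j_1},\ldots,K_{j_k})\).
If the pairs are uniform, its output is uniform.
\end{lemma}

\begin{proof}
Let \(\phi_i\) be the permutation of \(\Omega\) that flips bit \(i\), and let \(o_g(y',a)=g(y')+a\).
The map \(o_g\) is balanced.
Draw independent uniform permutations \(R_0,\ldots,R_k\) of \(\Omega\).
For \(y\in\F_2^k\), consider the codeword
\[
\omega=R_0(0,0),\qquad\sigma_i=R_i\phi_i^{y_i}R_{i-1}^{-1},\qquad o=o_g\circ R_k^{-1}.
\]
Then \(\omega':=\sigma_k\cdots\sigma_1\omega=R_k(y,0)\), and the value of the codeword is \(g(y)\).

For fixed \(y\), the map \((R_0,\ldots,R_k)\mapsto(\sigma_1,\ldots,\sigma_k,R_k)\) is a bijection.
Hence \(\sigma_1,\ldots,\sigma_k,R_k\) are independent and uniform.
The permutations of \(\Omega\) act transitively on the pairs consisting of a point and a balanced map that takes the value \(g(y)\) at that point.
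So \((\omega',o)\) is uniform on these pairs and independent of the \(\sigma_i\).
Given the \(\sigma_i\), the points \(\omega\) and \(\omega'\) determine each other.
The codeword is therefore uniform among those of value \(g(y)\).

Now take \(y_i=K_{j_i}\).
Once the \(R_i\) are drawn, each bit of the codeword is a known function of at most one \(y_i\).
It thus equals \(\beta_0+\langle d,K\rangle\) for known \(\beta_0\in\F_2\) and \(d\in\F_2^n\).
To form its block, take \(n\) fresh pairs \((u,t)\) from the stream and output \((u+d,\ t+\beta_0)\) for each.
If \(t=\langle u,K\rangle+e\), then
\[
t+\beta_0=\langle u+d,K\rangle+e+\bigl(\beta_0+\langle d,K\rangle\bigr),
\]
so the block has the required law.
If \((u,t)\) is uniform, so is the shifted pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower-proof}

\begin{proof}
An input from \(P^K_a\) consists of a hint for \(a\) and an independent encryption of \(a\).
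We condition the encryption on having fewer than \(n/2\) noise bits equal to one in every block.
By Hoeffding's inequality, this changes its law by at most \(\Lambda e^{-n/8}\) in total variation.

(i) Lemma~\ref{lem:hints} recovers \(K\).
A majority vote in each block then recovers the codeword, and hence the concept, without error.

(ii) Take one block from each of twenty examples.
Accept a key \(K'\) if, in each of these blocks, the bits \(t+\langle u,K'\rangle\) agree on at least \(2n/3\) of the pairs \((u,t)\).
The true key is accepted with probability at least \(1-20e^{-n/72}\).
For \(K'\ne K\) these bits are independent and uniform, so \(K'\) is accepted with probability at most \((2e^{-n/18})^{20}=o(2^{-n})\).
A union bound over \(K'\) proves the claim.

(iii) From the given algorithm we build a distinguisher for LPN.
It produces each of \(M\) training examples independently, in three steps.
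\begin{enumerate}
\item Draw \((H,S)\) from the null law.
\item For every \(y\in\F_2^k\), draw \(\Gamma(y)\in[c]^k\) from the law~\eqref{eq:posterior} with that value of \(y\).
\item For each position \(i\), apply Lemma~\ref{lem:kdm} to the indices in \(H\) and the function \(y\mapsto\Gamma(y)_i\), and attach the result to hint \(i\).
\end{enumerate}
It runs the algorithm on these examples to obtain \(h\).
It then produces \(n\) test pairs.
Each consists of a label \(Y\sim\pi\), a uniform hint, and the output of Lemma~\ref{lem:kdm} for the constant function \(Y\).
The distinguisher accepts if, for some map \(\alpha\), the classifier \(\alpha\circ h\) has test accuracy at least \(\pi_{\max}+\varepsilon/2\).
All sampling can be done in polynomial time with total error \(o(1)\).

Suppose that the stream is uniform.
Then the test inputs and \(h\) are independent of the test labels, so every \(\alpha\circ h\) has expected test accuracy at most \(\pi_{\max}\).
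The distinguisher accepts with probability at most \(c^ce^{-n\varepsilon^2/2}+o(1)=o(1)\).

Suppose that the stream consists of LPN samples with key \(K\).
Given \((H,S)\), the tuple \(\Gamma(K_{j_1},\ldots,K_{j_k})\) has the true conditional law of \(Z\).
Step~3 produces independent encryptions of its entries.
The training set thus differs from a true one only through the marginal law of \((H,S)\) and the conditioning of the noise.
By Lemma~\ref{lem:hints}, their total variation distance is at most
\[
2^k\gamma^r\sqrt M+Mk\Lambda e^{-n/8}+o(1)=o(1).
\]
Given \(K\), the test pairs are independent of each other and of \(h\).
Each is within total variation distance \(\gamma+o(1)=o(1)\) of a true labeled example.
Whenever \(\acc(h)>\pi_{\max}+\varepsilon\), the distinguisher therefore accepts with probability \(1-o(1)\).

Its advantage is thus at least \(\Pr(\acc(h)>\pi_{\max}+\varepsilon)-o(1)\), where the probability refers to true training examples.
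Under the LPN assumption, this probability tends to zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sq}}
\label{app:sq}

\begin{proof}
Keep the hints, and replace the encryption of \(a\) by the \(c\) pairs
\[
(u_l,t_l)=\bigl(u_l,\ \langle u_l,K\rangle+\one\{a=l\}\bigr),\qquad l\in[c],
\]
with independent uniform \(u_l\).
Lemma~\ref{lem:hints} again gives a supervised learner of zero error.

Let \(D_K\) be the law of an abductive example.
Obtain \(\widetilde D_K\) from it by giving \((H,S)\) the null law and keeping the conditional law of the pairs.
By Lemma~\ref{lem:hints}, the means of a query under \(D_K\) and \(\widetilde D_K\) differ by at most \(2^k\gamma^r\).
Let \(D_0\) be the law under which all inputs are uniform and independent of \(S\).
The density of \(\widetilde D_K\) relative to \(D_0\) is
\[
\sum_z\Pr(Z=z\mid H,S)\prod_{i,l}\Bigl(1+(-1)^{t_{il}+\langle u_{il},K\rangle+\one\{z_i=l\}}\Bigr)=1+F_K,
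\]
where
\[
F_K=\sum_{\emptyset\ne A\subseteq[k]\times[c]}f_{A,K}(H,S)\prod_{(i,l)\in A}(-1)^{t_{il}+\langle u_{il},K\rangle},
\qquad|f_{A,K}|\le1 .
\]
Distinct pairs \((A,K)\) give distinct characters of the variables \((u_{il},t_{il})\).
Hence the functions \(F_K\) are orthogonal in \(L^2(D_0)\), with \(\|F_K\|^2\le2^{kc}\).
For any query \(g\), Bessel's inequality gives \(\sum_K\langle g,F_K\rangle^2\le2^{kc}\).
At most \(2^{kc+n/2}\) keys therefore satisfy \(|\langle g,F_K\rangle|>2^{-n/4}\).

Answer each query by its mean under \(D_0\) whenever this is within the allowed error, and exactly otherwise.
Fix the coins of the algorithm, and let \(h\) be its output when all answers come from \(D_0\).
For all but \(2^{kc+3n/4}\) keys, the actual output is this \(h\).

The same expansion applies to a labeled example whose hint is replaced by a uniform one.
The reference law is now that of a uniform input with an independent label \(Y\sim\pi\).
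Apply Bessel's inequality to the \(c^c\) functions \(\one\{\alpha(h(X))=Y\}\), whose reference means are at most \(\pi_{\max}\).
For all but \(c^c2^{c+n/2}\) keys, this gives \(\acc(h)\le\pi_{\max}+2^{-n/4}+\gamma\), where the last term accounts for the hint.
The exceptional keys form a fraction \(o(1)\) of \(\F_2^n\).
\end{proof}

\section{Computing the Orders in Table~\ref{tab:orders}}
\label{app:examples}

\paragraph{Sums and counts.}
Let the \(Z_i\in\{0,\ldots,c-1\}\) be independent with law \(\pi\), and let \(S=\sum_iZ_i\).
Then
\[
\sum_sm_{\{1\},s}(v)\,x^s=\Bigl(\sum_a\pi_av_ax^a\Bigr)\Bigl(\sum_a\pi_ax^a\Bigr)^{k-1}.
\]
This polynomial vanishes only for \(v=0\), so the order is one.
Constant tuples have distinct sums, so the task is identifiable.

\paragraph{Sudoku.}
Let \(Z\) be a uniformly random completed board on \(c\) symbols, with a single outcome.
Every permutation of the symbols is a symmetry.
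Each cell is thus uniform, and degree one imposes only \(\sum_av_a=0\).
Two cells in one row are uniform on pairs of distinct symbols, and their moment is
\[
\frac{(\sum_av_a)^2-\sum_av_a^2}{c(c-1)}.
\]
Together these conditions force \(v=0\), so the order is two.

\paragraph{Correct equations.}
Let \(Z=(a,b,d)\) be uniform on the \(55\) triples of decimal digits with \(a+b=d\), with a single outcome.
The first two positions have the same law, so degree one imposes at most two linear conditions on \(\R^{10}\).
The pair \((a,d)\) is uniform subject to \(a\le d\), and its moment is
\[
\frac{(\sum_av_a)^2+\sum_av_a^2}{110}.
\]
This vanishes only at zero, so the order is two.
The constant map to zero preserves correctness, so the task is not identifiable.
The ten values of \(d\) have distinct probabilities, so the only symmetry is the identity.

\paragraph{Modular sums.}
Let \(Z\) be uniform on \(\mathbb Z_c^k\) and \(S=\sum_iw_iZ_i\bmod c\).
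For \(|I|<k\), the concepts in \(I\) and the outcome are independent and uniform.
Degrees below \(k\) thus impose only \(\sum_av_a=0\).
With \(\hat v(j)=\frac1c\sum_av_ae^{2\pi\mathrm ija/c}\), we have
\[
\sum_sm_{[k],s}(v)\,e^{2\pi\mathrm ijs/c}=\prod_{i=1}^k\hat v(w_ij).
\]
If all \(w_i=\pm w_1\), the modulus of this product is \(|\hat v(w_1j)|^k\), because \(v\) is real.
It vanishes for all \(j\) only when \(v=0\), so the order is \(k\).
Otherwise take \(v_a=\cos(2\pi a/c)\), whose transform is supported on \(\{1,-1\}\).
No \(j\) has \(w_ij\in\{1,-1\}\) for every \(i\), so the order is infinite.
In both cases constant tuples have distinct outcomes, since \(\sum_iw_i\ne0\), and the task is identifiable.

\paragraph{Marking a written sum.}
Let \(Z=(a,b,t,u)\) have independent entries, with \(a,b,u\) uniform decimal digits and \(t\) uniform on \(\{0,1\}\).
Let \(S=\one\{a+b=10t+u\}\).
Take \(v_2=1\), \(v_8=-1\), and all other entries zero.
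Every moment that involves \(t\) vanishes.
For any other set of positions, the moments for \(S=0\) and \(S=1\) sum to zero, so it is enough to consider \(S=1\).

Given \(S=1\), the pair \((a,b)\) is uniform and \(u=a+b\bmod10\).
These three digits are uniform and pairwise independent, so the moments of degrees one and two vanish.
Their joint law is invariant under negation modulo ten, which changes the sign of \(v\).
The moment of degree three therefore vanishes as well, and the order is infinite.

Finally, let \(\alpha\) preserve \(\mathcal C_0\) and \(\mathcal C_1\).
For \(u\ne u'\), the tuples \((u,0,0,u)\) and \((u,0,0,u')\) have different outcomes, so \(\alpha\) is injective.
The tuple \((0,0,0,0)\) gives \(2\alpha(0)=11\alpha(0)\), so \(\alpha(0)=0\).
The tuples \((a,1,0,a+1)\) then give \(\alpha(a)=a\,\alpha(1)\) for every digit.
Injectivity and \(\alpha(9)\le9\) force \(\alpha(1)=1\), so the task is identifiable.

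\end{document}
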